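# The Sample Complexity of Noisy Matrix Completion with a Small Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardt showed that alternating minimization recovers the dominant $k$-dimensional singular space of an incoherent, approximately low-rank $n\times n$ matrix from a random subset of its entries. His sample bound grows like $n/\gamma^5$, where $\gamma$ is the relative gap below the $k$-th singular value. We determine how far this can be improved. For coherence $\mu$ and error $\epsilon$, the number of entries that is necessary and sufficient in his model is, up to powers of $\log n$,
$$\min\Big\{n^2,\ \mu kn+\frac{\mu n}{\epsilon^2}+\frac{\mu^2k}{\gamma^2\epsilon^2}\Big\}.$$
The condition number does not appear, and the gap does not multiply the dimension. The lower bound holds for all algorithms, and a polynomial time algorithm matches it. We also show that the least squares objective behind alternating minimization misses this bound. On an explicit rank-two matrix its minimizer needs $\Omega(n^{3/2})$ entries where $\tilde O(n)$ suffice.

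## 1 Introduction

In noisy matrix completion we see a few entries of a matrix that is only close to low rank, and we want its low-rank part. Hardt [Har14] introduced a version of this problem in which the noise is deterministic and may be almost as large as the signal in spectral norm.

Let $A=M+N$ be a symmetric $n\times n$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_n$ and $\sigma_k>0$. Here $M=U\Lambda U^\top$ is the best rank-$k$ approximation of $A$. Write $\|\cdot\|_{\rm row}$ for the largest Euclidean norm of a row. The class $\mathcal A(n,k,\mu,\gamma)$ consists of the matrices with
$$\|U\|_{\rm row}^2\le\frac{\mu k}{n},\qquad \|N\|_{\rm row}^2\le\frac{\mu}{n}\sigma_k^2,\qquad \sigma_{k+1}\le(1-\gamma)\sigma_k,\tag{1}$$
$$\max_{i,j}|N_{ij}|\le\frac\mu n\|A\|_F.\tag{2}$$
Our $\mu$ is the parameter $\mu^*$ of [Har14]. We observe $A$ on a set $\Omega$ that contains each position independently with probability $p$. An algorithm *succeeds* if, with probability at least $9/10$, it outputs an orthonormal $\hat U\in\mathbb R^{n\times k}$ with $\|(I-UU^\top)\hat U\|\le\epsilon$.

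Theorem 1.2 of [Har14] states that a variant of alternating least squares succeeds from
$$\tilde O\Big(\frac{\mu k^2n}{\gamma^5}\Big(\frac{\|M\|_F+\|N\|_F/\epsilon}{\sigma_k}\Big)^2\Big)$$
entries. The Davis–Kahan theorem suggests that the right dependence on the gap is $n/\gamma^2$. The truth is much smaller.

### 1.1 Our results

Throughout, $1\le\mu\le n/k$, $0<\gamma\le1/4$ and $0<\epsilon\le1/2$. Put
$$p^*=\min\Big\{1,\ \frac{\mu k}{n}+\frac{\mu}{n\epsilon^2}+\frac{\mu^2k}{n^2\gamma^2\epsilon^2}\Big\}.$$
The letters $c,C$ denote positive absolute constants.

**Theorem 1.1 (Lower bound).** *Let $\mu\ge600$ and $\epsilon\le c$. If $p\le cp^*$, no algorithm succeeds on every $A\in\mathcal A(n,k,\mu,\gamma)$. This remains true under the promise $\sigma_1\le2\sigma_k$.*

The bound is tight in all five parameters at once.

**Theorem 1.2 (Matching algorithm).** *If $p\ge\min\{1,Cp^*\log^5n\}$, a polynomial time algorithm succeeds on every $A$ satisfying (1). It also outputs $\hat Y$ with $\|M-\hat U\hat Y^\top\|_F\le\epsilon\|A\|_F$.*

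*If a bound $\kappa\ge\sigma_1/\sigma_k$ is known and $p\ge Cp^*\log^4n\,\log(n\kappa)$, the same guarantees hold with running time $pn^2\cdot\mathrm{poly}(\mu k\log(n\kappa))$.*

In particular, assumption (2) can be dropped. The gap costs nothing as long as $\gamma\ge\sqrt{\mu k/n}$. For constant $k,\mu,\epsilon$ and $\gamma\ge1/n$, the optimal sample size is $\tilde\Theta(n+\gamma^{-2})$.

**A limitation of least squares.** Alternating minimization is a heuristic for minimizing
$$f(Z)=\sum_{(i,j)\in\Omega}(A_{ij}-Z_{ij})^2$$
over incoherent matrices of rank $k$. Solving this problem exactly does not achieve the optimal rate. Let $n$ be even, let $J$ be the all-ones matrix of order $n/2$, and consider
$$A=\mathrm{diag}\big(J,(1-\gamma)J\big)\in\mathcal A(n,1,2,\gamma).$$

**Theorem 1.3.** *For every $L\ge1$ there is $C_L$ such that the following holds for this matrix. If $C_L\log n\le pn\le c\min\{n,1/\gamma\}$, then with probability $9/10$ every minimizer $Z$ of $f$, among matrices of rank at most one with entries in $[-L,L]$, has $\|Z-M\|_F\ge c\|M\|_F$.*

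At $\gamma=n^{-1/2}$, least squares thus fails with $cn^{3/2}$ entries, while Theorem 1.2 succeeds with $\tilde O(n)$.

**Remark on scope.** Theorems 1.1 and 1.2 concern the worst case over the class, and they differ by a factor $\log^5n$. When $N$ is far smaller than (1) permits, a better dependence on $\epsilon$ is possible, as [Har14] shows.

## 2 Proof overview and techniques

**Hiding noise in tiles.** For the lower bound we add noise that is constant on tiles of area about $1/p$, with a random sign on each tile. A constant fraction of the tiles is never observed, so their signs can be reversed without detection. The shape of the tiles determines which term of $p^*$ results. The main work is to keep the perturbed matrix inside the class, since (1) and (2) refer to its own eigenvectors.

**Two levels of accuracy.** The algorithm first finds a coarse decomposition $A=XDX^\top+R$, where $X$ is incoherent and $R$ has small rows. The large eigenvectors of $A$ are determined by the matrices $R^tX$. Errors in these matrices are divided by the gap only through their projections onto $X$. We estimate $R^tX$ with a fresh sample for each factor, and show that the projected error is smaller by about $\sqrt{\mu k/n}$. This cancels the dimension.

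**Iterates that are not incoherent.** The residual $R$ can have very large entries, so our estimates of $R^tX$ can have heavy rows. Forcing them to be incoherent would introduce too much bias. Instead we control their squared row norms after averaging along the random walk with weights $R_{ij}^2$.

### 2.1 Further discussion of related work

The term $\mu kn$ is the obstruction of Candès and Tao [CT10]. For $N=0$ it is attained, up to logarithms, by nuclear norm minimization [Che15] and by recent fast algorithms [CLY26, Hari26]. We claim nothing new for that case. Our initialization follows [Che15] in using row norms, and resembles [CLY26] in reducing the error one scale at a time. The term $\mu n/\epsilon^2$ is analogous to known rates for random noise [NW12].

For deterministic noise, Hardt and Wootters [HW14] reduced the dependence on the condition number, but a polynomial in $k/\gamma$ still multiplies $n$. Xu and Yuan [XY21] recover the best rank-$k$ approximation under entry-dependent sampling. Their bounds require at least order $n/\gamma^2$ entries.

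Closest to our upper bound is the work of Cheng, Wei and Chen [CWC21], which builds on [CCF21]; see also [BCN23] for sampled matrices. They tolerate gaps far below the norm of the noise. Two ideas we use come from this line of work: only the noise projected onto the signal space should be compared with the gap, and independence removes the bias. Their theorems concern an exactly low-rank matrix plus independent centered noise of bounded magnitude. Their bounds lose polynomial factors in the rank and condition number, and their lower bounds are for Gaussian noise. We allow a deterministic residual of full rank with no entrywise bound, and lose neither factor.

Repeated random sparsification was used for eigenvalue computation in [GWBW21], and the contour filter of Section 6 is standard [SS03]. The bias behind Theorem 1.3 is akin to that of spectral methods under heteroskedastic noise [ZCW22].

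### 2.2 Preliminaries and notation

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\circ$ for the entrywise product. For orthonormal $U,X$ of equal size, $\|(I-UU^\top)X\|=\|UU^\top-XX^\top\|$. Running times count real arithmetic operations, with dense eigendecompositions charged cubic time.

We use the matrix Bernstein inequality [Tro12] in the following form. Let $Z_i$ be independent matrices with dimensions at most $n$ and $\|Z_i\|\le b$. Suppose that $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $v$. Then with probability $1-n^{-10}$,
$$\Big\|\sum(Z_i-\mathbb EZ_i)\Big\|\le C\big(\sqrt{v\log n}+b\log n\big).\tag{3}$$
For positive semidefinite $Z_i$ we can take $v=b\|\sum\mathbb EZ_i\|$, which gives
$$\Big\|\sum Z_i\Big\|\le2\Big\|\sum\mathbb EZ_i\Big\|+Cb\log n.\tag{4}$$

A sample of rate $p$ can be split into $T$ independent samples of rate $q=p/T$, because $1-(1-q)^T\le p$ [Har14, Appendix C]. We call these *fresh samples*.

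## 3 Lower bounds via hidden tiles

Let $s$ be the power of two in $[100n/\mu,200n/\mu)$. Then $100k\le s\le n/3$. Let $k_0$ be the power of two in $(k/2,k]$.

For $j\le k$, call a symmetric $2s\times2s$ matrix a *$j$-core* if $1\le\sigma_j\le\sigma_1\le2$ and $\sigma_{j+1}\le1-\gamma$, and if its top $j$ singular vectors $U$ and its remainder $N$ satisfy
$$\|U\|_{\rm row}\le10\sqrt{k/s},\qquad\|N\|_{\rm row}\le10/\sqrt s,\qquad\max|N_{il}|\le20\sqrt k/s.$$
A core extends to a member of $\mathcal A(n,k,\mu,\gamma)$. On new coordinates, add the projections onto $k-j$ flat unit vectors with disjoint supports of size $\lfloor s/k\rfloor$, and pad with zeros. The result has $\sigma_k\ge1$ and $\|A\|_F\ge\sqrt k$, so (1) and (2) hold.

It suffices to construct random $2s\times 2s$ matrices $A,A'$ with these properties:

- Each of them is independent of $\Omega$, and they agree on $\Omega$.
- With probability greater than $1/5$, both are $j$-cores and their top-$j$ projections satisfy $\|\Pi-\Pi'\|>2\epsilon$.

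Indeed, run an algorithm on both extensions with the same coins. It gives the same output, so on the event above it fails on at least one. For a successful algorithm this has probability at most $1/10+1/10$.

### 3.1 Reversing hidden signs

**Lemma 3.1.** *Partition the positions of a matrix with at most $m$ rows and at most $m$ columns into at most $m$ groups of size $T$. Hide each position independently with probability $\pi\ge1/2$. There are random sign matrices $\Xi,\Xi'$, each independent of the hidden set, that agree outside that set and have all group sums in $[-20\sqrt T,20\sqrt T]$. With probability greater than $1/5$:*

1. *$\|\Xi\|,\|\Xi'\|\le C_1\sqrt m$, for an absolute constant $C_1\ge1$.*
2. *In at least a $1/100$ fraction of the groups, the two sums differ by at least $\sqrt T/10$.*

*Proof.* Choose $\Xi$ uniformly subject to the constraint on group sums. In each group, reverse the hidden signs if the result still obeys the constraint, and otherwise do nothing. For a fixed hidden set this map is an involution. So the result $\Xi'$ has the law of $\Xi$ and is independent of the hidden set.

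Consider first a group of unconstrained signs, and let $H$ be the sum of its hidden signs. Then $\mathbb EH^2=\pi T$ and $\mathbb EH^4\le3(\pi T)^2$. By Paley–Zygmund, $|H|\ge\sqrt T/20$ with probability at least $0.33$. By Chebyshev, the original and reversed sums each violate the constraint with probability at most $1/400$.

So with probability at least $0.325$, $|H|\ge\sqrt T/20$ and both sums obey the constraint. Conditioning on the constraint can only increase this probability. The fraction of such groups therefore has mean at least $0.325$, and it is at least $0.01$ with probability at least $0.315$.

A standard net argument gives $\Pr\{\|\Xi\|>C_1\sqrt m\}\le e^{-5m}$ for unconstrained signs. The constraint has probability at least $(399/400)^m\ge e^{-m}$. Hence item 1 fails with probability at most $2e^{-4}<0.04$. ∎

Split the $2s$ coordinates into halves $I_1,I_2$. Expand each sign of $\Xi$ into a constant rectangular tile to get an $s\times s$ matrix. Multiply it by $\alpha/s$, where $\alpha\le1$, and call the result $W$. Our noise is
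$$E=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.$$
Define $E'$ from $\Xi'$ in the same way. A sign is hidden if $\Omega$ misses its tile and the mirror image of its tile. Lemma 3.1 applies whenever $p$ times the tile area is at most $1/4$. Below we work on the event of that lemma.

### 3.2 The cost of rank and accuracy

**Lemma 3.2.** *No algorithm succeeds if $p\le ck/s$.*

*Proof.* Let $h=s/k_0$ and $A=uu^\top$, where $u$ has $h$ independent entries $\pm h^{-1/2}$ and is otherwise zero. Call one of these $h$ coordinates untouched if $\Omega$ misses its row and column within the $h\times h$ block.

If $p\le1/(8h)$, Markov's inequality shows that at least $h/2$ coordinates are untouched with probability at least $1/2$. In that case reverse the first $h/2$ of them to get $u'\perp u$. Otherwise let $u'=u$. Both $A$ and $A'=u'u'^\top$ are $1$-cores. ∎

**Lemma 3.3.** *No algorithm succeeds if $p\le c\min\{1,1/(s\epsilon^2)\}$.*

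*Proof.* Put $\zeta=1000\epsilon$. Let $T$ be the largest power of two not exceeding $\min\{s,\zeta^{-2}\}$, and let $\alpha=\zeta\sqrt T$. Take $\Xi$ of size $T\times s$ with its columns as groups. The tiles are $(s/T)\times1$, so Lemma 3.1 applies.

Let $u$ be the flat unit vector on $I_1$, and put $A=uu^\top+E$. The entries of $Eu$ on $I_2$ are the group sums times $\alpha/(T\sqrt s)$. Therefore
$$\|E\|\le\omega:=C_1\zeta,\qquad\|Eu-E'u\|\ge\zeta/100.$$

The top eigenvalue of $A$ lies in $[1,1+\omega]$, and the others lie in $[-\omega,\omega]$. The rows of $A$ have norm at most $2/\sqrt s$. This also bounds the entries of the top eigenvector and the row norms of $N$, and it gives $|N_{il}|\le9/s$. So $A$ is a $1$-core.

Since $(A-I)(u+Eu)=E^2u$, we have $\|(I-\Pi)(u+Eu)\|\le2\omega^2$. Also $Eu\perp u$ and $\|(I-uu^\top)\Pi\|\le\omega$, so $\|\Pi Eu\|\le\omega^2$. Thus $\|\Pi u-u-Eu\|\le3\omega^2$. The same holds for $A'$, and for small $\epsilon$ we get
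$$\|\Pi-\Pi'\|\ge\zeta/100-6\omega^2>2\epsilon.\qquad∎$$

### 3.3 The cost of the gap

**Lemma 3.4.** *No algorithm succeeds if $p\le c\min\{1,k/(s\gamma\epsilon)^2\}$.*

*Proof.* Put $j=k_0$, $\zeta=1000\gamma\epsilon$ and $\alpha_0=10^{-5}/C_1^2$. If $\alpha_0\sqrt j/\zeta<j$, then $k/(s\gamma\epsilon)^2=O(k^2/s^2)$ and Lemma 3.2 applies.

Otherwise let $m$ be the largest power of two not exceeding $\min\{s,\alpha_0\sqrt j/\zeta\}$. Then $m\ge j$. Set $\alpha=m\zeta/\sqrt j\le\alpha_0$. Take $\Xi$ of size $m\times m$, grouped into $j$ horizontal strips, so that $T=m^2/j$. The tiles are squares of side $s/m$, and Lemma 3.1 applies for the stated $p$.

Let $u_1,\dots,u_j$ be the flat unit vectors on the corresponding strips of $I_1$, and let $U_0$ have these columns. Let $v$ be the flat unit vector on $I_2$. Define
$$A_0=U_0U_0^\top+(1-2\gamma)vv^\top,\qquad A=A_0+E,$$
$$P=U_0U_0^\top+vv^\top,\qquad g=U_0U_0^\top Ev.$$
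The number $g_a=u_a^\top Ev$ is the $a$-th group sum times $\zeta/\sqrt{jT}$. Hence
$$|g_a|\le20\zeta/\sqrt j,\qquad\|g\|\le20\zeta,\qquad\|g-g'\|\ge\zeta/100.$$
Moreover $\|E\|\le\omega:=C_1\alpha/\sqrt m$, where
$$\omega\le10^{-5}/\sqrt j,\qquad\omega^2\le10^{-5}\zeta/\sqrt j.$$

*Eigenvalues.* We have $PEP=gv^\top+vg^\top$. The inequality $2\omega xy\le4\omega^2x^2+y^2/4$ gives
$$A\preceq A_0+gv^\top+vg^\top+4\omega^2P+\tfrac12(I-P).$$
The quadratic form of $gv^\top+vg^\top$ vanishes on the complement of $U_0$, and $U_0^\top AU_0=I$. By Courant–Fischer and Weyl,
$$1\le\lambda_j\le\lambda_1\le1+21\zeta,\qquad\tfrac13\le\lambda_{j+1}\le1-\gamma,$$
and all other eigenvalues lie in $[-\omega,\omega]$.

Let $x$ be the unit eigenvector of $\lambda_{j+1}$. Since $(I-P)A=(I-P)E$, we have $\|(I-P)\Pi\|\le\omega$ and $\|(I-P)x\|\le3\omega$.

*Separation.* Applying $\Pi$ to the identity $(A-(1-2\gamma)I)v=Ev$ gives
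$$(2\gamma I+A-I)\Pi v=\Pi g+\Pi(I-P)Ev.$$
The last term has norm at most $\omega^2$. On the range of $\Pi$ we have $0\preceq A-I\preceq21\zeta I$. It follows that $\|\Pi v\|\le21\zeta/(2\gamma)=O(\epsilon)$. Next,
$$\|(I-\Pi)g\|\le\|g\|\,\|(I-U_0U_0^\top)\Pi\|\le20\zeta(\|\Pi v\|+\omega).$$
For small $\epsilon$ these bounds give
$$\|2\gamma\Pi v-g\|\le41\zeta\|\Pi v\|+20\zeta\omega+\omega^2\le\zeta/400.$$
The same holds for $A'$. Therefore $\|\Pi-\Pi'\|\ge\zeta/(400\gamma)>2\epsilon$.

*Incoherence.* Let $w_a=(I-\Pi)u_a$. We have $(A-I)u_a=Eu_a$ and $PEu_a=g_av$. So the component of $u_a$ along $x$ is at most $(|g_a|+3\omega^2)/\gamma=O(\epsilon/\sqrt j)$. Its component along the eigenvalues in $[-\omega,\omega]$ is at most $2\omega$. Hence $\|w_a\|\le1/\sqrt j$.

Write $A=U_0U_0^\top+F$. The entries of $F$ are at most $1/s$ in absolute value, and its rows have norm at most $2/\sqrt s$. Each row of $U_0U_0^\top$ is zero or equals some $\sqrt{j/s}\,u_a^\top$. Thus $\|U\|_{\rm row}\le\|A\|_{\rm row}\le3\sqrt{j/s}$.

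Row $i$ of $N=A(I-\Pi)$ is $e_i^\top F(I-\Pi)$, plus possibly $\sqrt{j/s}\,w_a^\top$. This gives $\|N\|_{\rm row}\le3/\sqrt s$. Finally, the identity $w_a=Nu_a-Eu_a+\Pi Eu_a$ gives $\|w_a\|_\infty\le5/\sqrt s$, and so
$$|N_{il}|\le(1+6\sqrt j+5\sqrt j)/s.$$
Hence $A$ is a $j$-core, and so is $A'$. ∎

Since $s=\Theta(n/\mu)$, the largest of the thresholds in Lemmas 3.2–3.4 is $\Omega(p^*)$. This proves Theorem 1.1.

## 4 The bias of least squares

A mixture of the two eigenvectors can fit fluctuations in the sampling pattern that the true eigenvector cannot. We show that this gain outweighs the gap.

*Proof of Theorem 1.3.* Put $h=n/2$, $d=ph$ and $E_{ij}=\mathbf 1[(i,j)\in\Omega]-p$. By (3) and Markov's inequality, with probability $0.95$ the following hold for each of the four $h\times h$ blocks of $E$:

- Its spectral norm and all its row and column sums are $O(\sqrt{d\log n})$.
- Its total sum and its vectors of row sums and column sums have norm $O(\sqrt{dh})$.

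*A good fit.* Let each column of $Z^*$ be constant and equal to the mean of the observed entries in that column of $A$. This matrix is feasible. If column $j$ has $a_j$ and $b_j$ observations in the two halves, then
$$f(Z^*)\le\sum_j\frac{a_jb_j}{a_j+b_j}=\frac{|\Omega|}4-\sum_j\frac{(a_j-b_j)^2}{4(a_j+b_j)}.$$
On our event, $d\le a_j+b_j\le3d$. The sum $\sum_j(a_j-b_j)^2$ has mean $4dh(1-p)$ and variance $O(hd^2)$. It is therefore at least $2dh$ with probability $1-O(1/h)$. Since $\sqrt{dh}=h\sqrt p$, we obtain
$$f(Z^*)\le dh-h\big(\tfrac16-C\sqrt p\big).\tag{5}$$

*Matrices near $M$ fit worse.* Let $Z=xy^\top$ be feasible with $\|Z-M\|_F\le\xi h$, for a small constant $\xi$. Write $x=\bar x+x'$, where $\bar x$ averages $x$ over each half, and write $y=\bar y+y'$ likewise.

The matrix $\bar x\bar y^\top$ is the projection of $Z$ onto block-constant matrices. Its four values are thus within $\xi$ of $1,0,0,0$. Scale the factors so that $\bar x=1$ on the first half. Then $\bar y=1+O(\xi)$ there, both $\bar x$ and $\bar y$ are $O(\xi)$ on the second half, and $\|x\|_\infty,\|y\|_\infty\le2L$.

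Put $H=A-\bar x\bar y^\top$, $w^2=\|x'\|^2+\|y'\|^2$ and
$$D=Z-\bar x\bar y^\top=x'\bar y^\top+\bar xy'^\top+x'y'^\top.$$
Then $\langle H,D\rangle=0$, so
$$f(Z)=p\|H\|_F^2+p\|D\|_F^2+\langle E,\ H\circ H-2H\circ D+D\circ D\rangle.$$
By Eckart–Young, $\|H\|_F\ge(1-\gamma)h$. The three terms of $D$ are orthogonal, so $\|D\|_F^2\ge hw^2/2$. We bound the three random terms separately.

- The matrix $H\circ H$ is block-constant and bounded, so it contributes $O(\sqrt{dh})$.
- The products $H_{ij}\bar y_j$ and $H_{ij}\bar x_i$ are block-constant and $O(\xi)$. So $H\circ D$ contributes $O(\xi\sqrt{dh}\,w+\sqrt{d\log n}\,w^2)$.
- In $D\circ D$, the squares of the first two terms of $D$ are handled by the row and column sums. Every other term has the form $ab^\top$ with $\|a\|,\|b\|=O_L(w)$. The contribution is $O_L(\sqrt{d\log n}\,w^2)$.

For large $C_L$ we conclude that
$$f(Z)\ge(1-\gamma)^2dh-C\sqrt{dh}+\frac{dw^2}4-C\xi\sqrt{dh}\,w\ge dh-h\big(2\gamma d+C\sqrt p+C^2\xi^2\big).$$
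This exceeds the right side of (5) when $\gamma d$, $p$ and $\xi$ are small enough constants. ∎

## 5 Sampled matrix products

We turn to Theorem 1.2. Let $R$ be symmetric with $\|R\|_{\rm row}\le r$. Let $Y$ have $n$ rows $y_l^\top$ and at most $n$ columns, with $\|Y\|\le2$ and $\|Y\|_{\rm row}\le a\le2$.

> **Algorithm** $\mathrm{Mult}(R,Y)$, with parameters $r,a$.
>
> Take a fresh sample of rate $q$ and put $\tau=r/\sqrt q$. Return the sum of $q^{-1}R_{il}\,e_iy_l^\top$ over the sampled positions $(i,l)$ that satisfy $|R_{il}|\,\|y_l\|\le q\tau a$.

Let $S_{il}=R_{il}^2/r^2$. This matrix is symmetric and nonnegative, with row sums at most one. Let $w$ be the vector with entries $\|y_l\|^2$.

For a matrix $Z$ with $n$ rows and a nonnegative vector $x$, define
$$V_Z(x)=\|Z^\top\mathrm{diag}(x)Z\|.$$
This is monotone and subadditive in $x$, and
$$V_Z(x)\le\|Z\|^2\|x\|_\infty,\qquad V_Z(x)\le\|Z\|_{\rm row}^2\|x\|_1.\tag{6}$$

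**Lemma 5.1.** *Write $\mathrm{Mult}(R,Y)=RY+\Delta$, and let $\delta=C_2\tau\log n$ for a large constant $C_2$. For each fixed $Z$ with at most $n$ columns, with probability $1-n^{-8}$,*
$$\|\Delta\|\le\delta,\qquad\|\Delta\|_{\rm row}\le\delta a,\qquad\|Z^\top\Delta\|\le\delta\big(\sqrt{V_Z(Sw)}/a+\|Z\|_{\rm row}\big).$$
*The rows of the output are independent. Row $i$ has expected squared norm at most $8r^2+\delta^2(Sw)_i$.*

*Proof.* A position that fails the test has $|R_{il}|\le(\tau/a)S_{il}\|y_l\|$. For unit vectors $f,g$, Cauchy–Schwarz gives
$$|f^\top Z^\top(\mathbb E\Delta)g|\le\frac\tau a\sum_{i,l}S_{il}\,|(Zf)_i|\,\|y_l\|\,|y_l^\top g|\le\frac{2\tau}a\sqrt{V_Z(Sw)}.$$
The independent summands of $Z^\top\mathrm{Mult}(R,Y)$ have norm at most $\tau a\|Z\|_{\rm row}$. Their two second-moment sums have norm at most $\tau^2V_Z(Sw)$ and $4\tau^2\|Z\|_{\rm row}^2$. So (3) proves the third bound. The first is the case $Z=I$, after increasing $C_2$, because $\|Sw\|_\infty\le a^2$.

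The bias of row $i$ is at most $(\tau/a)(Sw)_i\le\tau\sqrt{(Sw)_i}\le\tau a$. Its summands have norm at most $\tau a$ and total second moment at most $\tau^2(Sw)_i$. Now (3) and a union bound prove the second bound. Since $\|e_i^\top RY\|\le2r$, the expected squared norm of the row is at most $8r^2+3\tau^2(Sw)_i$. ∎

The next lemma provides the gain that removes the dimension from the gap term.

**Lemma 5.2.** *Let $X$ be orthonormal with $\|X\|_{\rm row}\le b$. Assume $\|R\|\le1/10$, $r\le b/2$ and $\delta\le1/2$. Set $Y_0=X$ and $Y_t=\mathrm{Mult}(R,Y_{t-1})$ with $a=2$, for $t\le\ell=\lceil\log_2n\rceil$. With probability $1-O(n^{-5})$, for all $t\le\ell$,*
$$\|Y_t-R^tX\|\le2\delta,\qquad\|X^\top(Y_t-R^tX)\|\le C\delta b\sqrt{\log n}.$$

*Proof.* Let $\Delta_t=Y_t-RY_{t-1}$, and let $w_t$ be the vector of squared row norms of $Y_t$. By induction, Lemma 5.1 gives $\|\Delta_t\|\le\delta$ and $\|Y_t\|\le2$. The first bound follows from
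$$Y_t-R^tX=\sum_{i=0}^{t-1}R^i\Delta_{t-i}.\tag{7}$$

Fix one of the matrices $Z=(2R)^iX$ with $0\le i\le\ell$. It satisfies $\|Z\|\le1$ and $\|Z\|_{\rm row}\le b$. We claim that
$$\phi_t(h):=V_Z(S^hw_t)\le C_3b^2\log n\qquad\text{whenever }t+h\le\ell.$$
For $t=0$ this follows from (6), since $\|S^hw_0\|_\infty\le b^2$.

For $t\ge1$, condition on $Y_{t-1}$ and consider
$$\sum_l\min\{(w_t)_l,4\}\;Z^\top\mathrm{diag}(S^he_l)Z.$$
The summands are independent and positive semidefinite. By (6), each has norm at most $4b^2$. By the last statement of Lemma 5.1, the expectation of the sum has norm at most
$$V_Z\big(S^h(8r^2\mathbf 1+\delta^2Sw_{t-1})\big)\le8r^2+\delta^2\phi_{t-1}(h+1).$$
When $\|Y_t\|\le2$ the truncation at $4$ has no effect. So (4) gives
$$\phi_t(h)\le\tfrac12\phi_{t-1}(h+1)+Cb^2\log n,$$
and the claim follows by induction on $t$.

With $h=1$, Lemma 5.1 now yields $\|X^\top R^i\Delta_t\|\le2^{-i}C\delta b\sqrt{\log n}$ for all $i,t\le\ell$. Summing in (7) proves the second bound. We used $O(\ell^3)$ events, each failing with probability at most $n^{-8}$. ∎

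## 6 Resolving the gap

The starting point of the algorithm comes from the following theorem, proved in Section 7. Put
$$b=4\cdot10^5\sqrt{\mu k/n},\qquad r=b/(25\sqrt k).$$

**Theorem 6.1 (Initialization).** *Assume (1), that $n$ is large, and that $q\ge C\mu k\log^2n/n$. From $O(\log n)$ fresh samples one can compute, in polynomial time and with probability $0.99$, a rescaling of $A$, an orthonormal $X$ and an invertible diagonal $D$ such that $R=A-XDX^\top$ satisfies*
$$|\sigma_k-4|\le\tfrac1{25},\qquad\|X\|_{\rm row}\le b,\qquad\|R\|\le\tfrac1{10},\qquad\|R\|_{\rm row}\le r.$$
*Given $\kappa\ge\sigma_1/\sigma_k$, one can instead use $O(\log(n\kappa))$ fresh samples and time $qn^2\,\mathrm{poly}(\mu k\log(n\kappa))$.*

The matrix $X$ has at most $nb^2=O(\mu k)$ columns. A sample of $A$ gives us the same sample of $R$.

> **Main algorithm**
>
> 1. Compute $X,D$ by Theorem 6.1 and $Y_0,\dots,Y_\ell$ by Lemma 5.2. Define $\hat K(z)=\sum_{i=0}^\ell z^{-i-1}Y_i$ and $\hat F(z)=D^{-1}-X^\top\hat K(z)$.
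> 2. *Accept* each multiple $t$ of $\gamma$ in $[2,5]$ for which both $\hat F(t)$ and $\hat F(-t)$ have least singular value at least $\gamma/50$.
> 3. Let $Q=\lceil C\gamma^{-1}\log n\rceil$. For each accepted $t$, let $\hat\Pi_t$ be the real symmetric part of
> $$-\frac1Q\sum_{z:\,z^Q=t^Q}z\,\hat K(z)\hat F(z)^{-1}\hat K(z)^\top.$$
> 4. Choose an accepted $t$ for which $\hat\Pi_t$ has exactly $k$ eigenvalues above $1/2$. Output their eigenvectors $\hat U$, and $\hat Y=XDX^\top\hat U+\mathrm{Mult}(R,\hat U)$ with $a=1$.

Transposes of complex matrices are taken without conjugation.

### 6.1 Proof of Theorem 1.2

If the required rate is $1$, we diagonalize $A$. Otherwise we may assume that $n$ is large and $p^*<1$, so that $\gamma\epsilon\ge1/n$. Split the sample into the required number of fresh samples, each of rate $q\ge Cp^*\log^4n$.

*Reduction to a small matrix.* For $2\le|z|\le5$ define
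$$G=(zI-R)^{-1},\qquad K=GX,\qquad F=D^{-1}-X^\top K.$$
Then $\|G\|,\|K\|\le1$ and $K=\sum_{i\ge0}z^{-i-1}R^iX$. The terms with $i>\ell$ contribute at most $n^{-4}$. Since $\delta=O(\sqrt{\mu/(nq)}\log n)$, Lemma 5.2 gives, for all such $z$ at once,
$$\|\hat K-K\|\le\delta_1:=\frac{c_0\epsilon}{\log n},\qquad\|\hat F-F\|\le\delta_2:=c_0\gamma\epsilon.\tag{8}$$
These two bounds use the second and third terms of $p^*$, respectively. We can make $c_0$ as small as we like by increasing the constant in $q$.

By the Woodbury identity, $F$ is invertible exactly when $zI-A$ is, and then
$$(zI-A)^{-1}=G+KF^{-1}K^\top.\tag{9}$$
We have $X^\top(zI-R)K=I$ and $\|zI-R\|\le6$. Let $d(z)$ be the distance from $z$ to the spectrum of $A$. Then (9) implies
$$\frac1{d(z)}-1\le\|F(z)^{-1}\|\le\frac{36}{d(z)}+6.\tag{10}$$

*Accepted radii.* The interval $[(1-\gamma)\sigma_k,\sigma_k]$ lies in $[2,5]$ and has length at least $3\gamma$. So it contains a grid point $t$ with $d(\pm t)\ge\gamma$. By (10), the least singular value of $F(\pm t)$ is at least $\gamma/42$. By (8), this $t$ is accepted.

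Conversely, (8) and (10) show that every accepted $t$ has $d(\pm t)\ge\gamma/60$. For $z=te^{i\varphi}$ we then have both $d(z)\ge|\mathrm{Im}\,z|$ and $d(z)\ge\gamma/60-\sqrt2\,|\mathrm{Im}\,z|$. Consequently,
$$\|F(z)^{-1}\|\le\frac C{\gamma+|\sin\varphi|}.$$
For small $c_0$ the same bound holds for $\hat F(z)^{-1}$ up to a factor $2$. Using $\hat F^{-1}-F^{-1}=\hat F^{-1}(F-\hat F)F^{-1}$, we obtain
$$\|\hat K\hat F^{-1}\hat K^\top-KF^{-1}K^\top\|\le\frac{C\delta_1}{\gamma+|\sin\varphi|}+\frac{C\delta_2}{(\gamma+|\sin\varphi|)^2}.\tag{11}$$

*The projection.* Let $\Pi_t$ project onto the eigenvectors of $A$ whose eigenvalues exceed $t$ in absolute value. We use the identity
$$\frac1Q\sum_{z^Q=t^Q}\frac z{z-\lambda}=\frac1{1-(\lambda/t)^Q}.$$
For accepted $t$ and any eigenvalue $\lambda$ of $A$ or $R$, the right side is within $n^{-5}$ of $\mathbf 1[|\lambda|<t]$. By (9), step 3 with the exact $K$ and $F$ would therefore return $\Pi_t$ up to error $2n^{-5}$.

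Averaging (11) over the $Q\ge1/\gamma$ equally spaced angles gives
$$\|\hat\Pi_t-\Pi_t\|\le C\delta_1\log(1/\gamma)+C\delta_2/\gamma+2n^{-5}\le\epsilon/8.$$
So the number of eigenvalues of $\hat\Pi_t$ above $1/2$ equals the rank of $\Pi_t$. Step 4 thus finds a radius, and any radius it chooses has $\Pi_t=UU^\top$. Hence
$$\|(I-UU^\top)\hat U\|\le2\|(I-UU^\top)\hat\Pi_t\|\le\epsilon/4.$$
By Lemma 5.1, $\|\hat Y-A\hat U\|\le\delta$. Therefore
$$\|M-\hat U\hat Y^\top\|_F\le(\epsilon/4)\|A\|_F+\sqrt k\,\delta\le\epsilon\|A\|_F.$$

*Running time.* Compute once an orthonormal basis for the columns of $Y_0,\dots,Y_\ell$. In this basis, the search over $t$ takes $O(\gamma^{-2}\log n)$ operations on matrices of order $O(\mu k\log n)$. Since $n+\gamma^{-2}=O(pn^2)$, the stated time bound follows. ∎

## 7 Computing the coarse decomposition

Put $\beta=b/4$ and $\theta=\sigma_k/(10^5\sqrt k)$. Because $AQ=UU^\top AQ+NQ$, assumption (1) gives, for every matrix $Q$,
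$$\|AQ\|_{\rm row}\le\beta\big(\|AQ\|+\theta\|Q\|\big).\tag{12}$$
Call $B$ *$\rho$-good* if $\|A-B\|\le\rho$ and $\|A-B\|_{\rm row}\le\beta\rho$.

### 7.1 Halving the error

**Lemma 7.1.** *Let $\eta\ge\theta$, $\|A-B\|\le\eta$ and $\|A-B\|_{\rm row}\le h\beta\eta$. Let $XDW^\top$ be the part of the singular value decomposition of $B$ with singular values above $\eta$. Then*
$$\|A(I-XX^\top)\|\le\|A-XDW^\top\|\le2\eta,$$
$$\|X\|_{\rm row}\le(h+3)\beta,\qquad\|A-XDW^\top\|_{\rm row}\le(h+3)\beta\eta.$$

*Proof.* The first line follows from the triangle inequality and the symmetry of $A$. Similarly, $\|A(I-WW^\top)\|\le2\eta$.

For $Q=WD^{-1}$ we have $\|Q\|\le1/\eta$ and $X=AQ-(A-B)Q$. Hence $\|AQ\|\le2$, and (12) bounds the rows of $X$. For the last bound, apply (12) to the first term in
$$A-XDW^\top=A(I-WW^\top)+(A-B)WW^\top.\qquad∎$$

**Lemma 7.2.** *Given $\rho\ge100\theta$ and a symmetric $\rho$-good $B$, three fresh samples suffice to compute a symmetric $(\rho/2)$-good matrix of rank $O(\mu k)$, with probability $1-O(n^{-5})$.*

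*Proof.* Put $R=A-B$ and $\eta=\rho/100$. We call Mult with row bound $\beta\rho$ and with $a=\|Y\|_{\rm row}$. The assumption on $q$ makes $\delta\le\eta/1000$.

*Step 1: reduce the spectral error.* Let $\tilde R=\mathrm{Mult}(R,I)$, so that $\|\tilde R-R\|\le\delta$. Starting from $H=0$, repeat the following perceptron-type update.

- Find unit vectors $u,v$ with $u^\top(\tilde R-H)v\ge\|\tilde R-H\|/2$. The randomized power method does this in $O(\log n)$ multiplications, with probability $1-n^{-10}$.
- If $u^\top(\tilde R-H)v\le\eta/4$, stop.
- Otherwise add $(\eta/8)uv^\top$ to $H$, and shrink every row longer than $\beta\rho$ to that length.

Before an update, $u^\top(R-H)v\ge\eta/8$. Shrinking rows is a projection onto a convex set that contains $R$. So each update decreases $\|R-H\|_F^2$ by at least $\eta^2/64$. As $\|R\|_F^2\le n\beta^2\rho^2$, there are $O(\mu k)$ updates. Each raises the rank by at most one.

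At the end, $B_1=B+H$ satisfies $\|A-B_1\|\le\eta$ and $\|A-B_1\|_{\rm row}\le200\beta\eta$.

*Step 2: reduce the row error.* Lemma 7.1 applied to $B_1$ gives $X_1$ with $\|X_1\|_{\rm row}\le203\beta$. Let $B_2=(BX_1+\mathrm{Mult}(R,X_1))X_1^\top$. Then
$$A-B_2=A(I-X_1X_1^\top)-\Delta X_1^\top.$$
This has norm at most $2\eta+\delta$. By (12) and Lemma 5.1, its rows have norm at most $3\beta\eta+203\beta\delta$. So $B_2$ is $4\eta$-good.

*Step 3: restore symmetry.* Lemma 7.1 applied to $B_2$ with threshold $4\eta$ gives $X$ with $\|X\|_{\rm row}\le4\beta$. For $P=XX^\top$ it also gives $\|A(I-P)\|\le8\eta$. Let $Y=BX+\mathrm{Mult}(R,X)=AX+\Delta$ and
$$B'=YX^\top+XY^\top-\tfrac12X(X^\top Y+Y^\top X)X^\top.$$
Then
$$A-B'=(I-P)A(I-P)-\Delta X^\top-X\Delta^\top+\tfrac12X(X^\top\Delta+\Delta^\top X)X^\top.$$
Its norm is at most $8\eta+3\delta\le\rho/2$. Writing the first term as $A(I-P)-PA(I-P)$, we see that its rows have norm at most
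$$9\beta\eta+32\beta\eta+12\beta\delta\le\beta\rho/2.\qquad∎$$

### 7.2 Proof of Theorem 6.1

Suppose first that we have a symmetric $B_0$ and a number $\Gamma\ge1$ with $\|A-B_0\|\le\Gamma\sigma_k$.

*Finding the scale.* Let $t$ be the largest absolute entry of $A-B_0$ on a fresh sample. With probability $1-n^{-10}$, at most $10\log n/q\le1/(2\beta^2)$ entries exceed $t$ in absolute value. Delete the rows that contain them. The remaining rows of $U$ have least singular value at least $1/2$. Since $AU=U\Lambda$, the remaining rows of $A$ have $k$-th singular value at least $\sigma_k/2$. Therefore
$$\bar\sigma:=2(\sigma_k(B_0)+nt)\quad\text{satisfies}\quad\sigma_k\le\bar\sigma\le6n\Gamma\sigma_k.$$
In particular, $B_0$ is $\rho$-good for $\rho=\sqrt n\,\Gamma\bar\sigma$.

*Iterating.* Apply Lemma 7.2 and halve $\rho$ until the current matrix $B$ satisfies $\rho\le\sigma_k(B)/(100\sqrt k)$. While this test fails, Weyl's inequality gives $\rho>\sigma_k/(101\sqrt k)\ge100\theta$. So the lemma applies in every round, and there are $O(\log(n\Gamma))$ rounds. This is at most $1/q\le n$, so a union bound covers all of them.

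Rescale so that $\sigma_k(B)=4$. Then $B$ is $\eta$-good for $\eta=1/(25\sqrt k)\ge\theta$. Lemma 7.1 with $h=1$ gives the required bounds. Since $B$ is symmetric, its truncation can be written as $XDX^\top$ by moving signs into $D$.

If $\kappa$ is given, take $B_0=0$ and $\Gamma=\kappa$. Every matrix we compute is then sparse or has rank $O(\mu k)$. Keeping the latter in factored form gives the stated running time.

*Arbitrary condition number.* Let $B_0$ minimize the nuclear norm $\|\cdot\|_*$ among matrices that agree with $A$ on one fresh sample $\Omega_0$. For a matrix $Z$ write
$$Z^\perp=(I-UU^\top)Z(I-UU^\top),\qquad Z^\parallel=Z-Z^\perp,$$
and put $\Sigma=U\,\mathrm{sign}(\Lambda)U^\top$.

We use the certificate constructed by Chen [Che15, proof of Theorem 1]. For $q\ge C\mu k\log^2n/n$, the following hold with probability $1-O(n^{-c})$:

- For every $Z$, the restriction of $Z^\parallel$ to $\Omega_0$ has Frobenius norm at least $\sqrt{q/2}\,\|Z^\parallel\|_F$.
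- Some $Y$ supported on $\Omega_0$ has $\|Y^\parallel-\Sigma\|_F\le1/(4n)$ and $\|Y^\perp\|\le1/2$.

The matrix $H=B_0-A$ vanishes on $\Omega_0$. Thus $\langle Y,H\rangle=0$, and the first property gives $\|H^\parallel\|_F\le n\|H^\perp\|_*$. Minimality of $B_0$ and the subgradient inequality give
$$2\|N\|_*\ge\|M+H\|_*-\|M\|_*\ge\langle\Sigma-Y,H\rangle+\|H^\perp\|_*\ge\tfrac14\|H^\perp\|_*.$$
Since $\|N\|_*\le n\sigma_k$, we get $\|H\|\le16n^2\sigma_k$. After symmetrizing $B_0$ we can take $\Gamma=16n^2$, so $O(\log n)$ rounds suffice. ∎
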